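# A short proof of a lower bound for optimization under the r-fold integrated Wiener measure

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let a function on the unit interval be drawn from the $r$-fold integrated Wiener measure, $r\ge1$, with prescribed boundary values. We give a short proof that a deterministic adaptive algorithm needs on average at least a constant times $\log(1/\epsilon)^{1/(2r+1)}$ function or derivative evaluations to minimize it with average error at most $\epsilon\in(0,1)$. This recovers a theorem of Calvin (2011) for every $r\ge1$, with a larger exponent when $r\ge3$.

*Keywords:* Global optimization; Average-case complexity; Integrated Wiener measure

## 1. Introduction

An algorithm that searches for the global minimum of a function from finitely many evaluations can always overlook a narrow dip between its evaluation points. On $C^r([0,1])$ this makes the worst-case error infinite. If the function is random, such dips may be rare, and one can ask how many evaluations bring the average error down to $\epsilon$. We study this question for the conditional $r$-fold integrated Wiener measure, the model used for zero-finding in [9] and for optimization in [4].

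Wasilkowski [10] showed that $O\big(\epsilon^{-1/(r+1/2)}\log(1/\epsilon)^{1/(2r+1)}\big)$ evaluations suffice. Calvin [4, Theorem 2.1] proved that, for $r\ge1$ and $0<\epsilon<1/16$, the average number of evaluations must be at least a constant times

$$
\log(1/\epsilon)^{\frac{1}{(2r+1-2q)(2r+1)}},\qquad q=\min\{r,2\}. \tag{1.1}
$$

He had treated the case $r=0$ in [3]. In this note we prove, for all $r\ge 1$, a lower bound of a constant times

$$
\log(1/\epsilon)^{1/(2r+1)}. \tag{1.2}
$$

The two exponents agree for $r=1,2$. For $r\ge3$ the exponent in (1.2) is larger by the factor $2r-3$. The acknowledgment in [4] names $1/(2r+1)$ as the exponent before a revision, so we claim no priority for this value, although the published theorem gives only (1.1). We do not address whether (1.2) is sharp.

The proof in [4] is the only earlier one we know. It conditions on the observations, majorizes the conditional mean by Hermite interpolation estimates, bounds the expected undershoot in each gap, and controls the gap lengths by induction. We keep its underlying idea, that the function may dip where it has not been observed, but need none of these steps. We find one fixed interval that the algorithm usually misses, add a dip there, and bound the probability of the functions so obtained.

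The ingredients are known. Hiding a bump from the algorithm is the standard method for worst-case lower bounds; see [8,1]. Averaging visits over the cells of a partition, together with a change of measure, is familiar from bandit lower bounds such as [2]. There the change of measure acts on the observation noise, while here it acts on the distribution of the function. Lemma 2.2 below is a standard consequence of the Cameron–Martin formula [5]; see [7] for sharper inequalities of this kind. We include its proof, so the argument uses only basic properties of Gaussian variables and the Wiener integral, as found in [6].

## 2. Problem formulation

We work in the setting of [4]. Fix $r\ge1$ and vectors $\mathbf a=(a_0,\dots,a_r)$ and $\mathbf b=(b_0,\dots,b_r)$. Let

$$
F=\{f\in C^r([0,1]) : f^{(j)}(0)=a_j,\ f^{(j)}(1)=b_j,\ 0\le j\le r\},
$$

with the Borel $\sigma$-algebra of the $C^r$ norm. For $w\in C([0,1])$, define $Tw$ by integrating $w$ from $0$ a total of $r$ times and adding the unique polynomial of degree at most $2r+1$ that puts the result in $F$. The conditional $r$-fold integrated Wiener measure $P_r$ is the distribution of $TW$, where $W$ is a standard Brownian motion.

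An algorithm observes values $f^{(j_1)}(t_1), f^{(j_2)}(t_2),\dots$, with $t_k\in[0,1]$ and $j_k\in\{0,\dots,r\}$. The first pair $(t_1,j_1)$ is fixed. After each observation the algorithm either selects the next pair or stops and returns a point of $[0,1]$. All these decisions are Borel functions of the values observed so far. Write $n(f)\ge1$ for the number of observations, assumed finite as in [4], and $A(f)$ for the returned point. The error on $f$ is

$$
\Delta(f)=f(A(f))-\min_{0\le t\le1}f(t)\ \ge 0.
$$

**Theorem 2.1.** *For every $r\ge1$ and $\mathbf a,\mathbf b\in\mathbb R^{r+1}$ there is a number $C(r,\mathbf a,\mathbf b)>0$ with the following property. If $0<\epsilon<1$ and an algorithm satisfies*

$$
\int_F\Delta(f)\,P_r(\mathrm df)\le\epsilon,
$$

*then*

$$
\int_F n(f)\,P_r(\mathrm df)\ge C(r,\mathbf a,\mathbf b)\,\log(1/\epsilon)^{1/(2r+1)}.
$$

This contains Theorem 2.1 of [4], because $2r+1-2q\ge1$, and $\log(1/\epsilon)>1$ when $\epsilon<1/16$. The conditions $a_1<0<b_1$ imposed there are not needed.

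We prove the theorem in Section 3. The only property of $P_r$ that we use is the following bound on how much probability a set can lose under translation.

**Lemma 2.2.** *Let $h\ne0$ be a $C^\infty$ function with compact support in $(0,1)$, and let $\lambda=\|h^{(r+1)}\|_{L^2}$. For every Borel set $G\subset F$,*

$$
P_r(G+h)\ge e^{-\lambda^2}P_r(G)^2 .
$$

**Proof.** Since $h$ is not a polynomial, $\lambda>0$. Put $u=h/\lambda$ and $\xi=\int_0^1u^{(r+1)}\,\mathrm dW$. Then $\xi$ is standard normal and $E[\xi W(t)]=u^{(r)}(t)$. The process $V=W-\xi u^{(r)}$ and the variable $\xi$ are thus jointly Gaussian and uncorrelated, hence independent. As $u$ vanishes near $0$ and $1$, we have $TW=TV+\xi u$.

Let $\varphi$ be the standard normal density. Replacing $x$ by $x-\lambda$ gives

$$
\begin{aligned}
P_r(G)&=E\int_{\mathbb R}1_G(TV+xu)\,\varphi(x)\,\mathrm dx\\
&=E\int_{\mathbb R}1_{G+h}(TV+xu)\,\varphi(x-\lambda)\,\mathrm dx
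=E\big[1_{G+h}(TW)\,e^{\lambda\xi-\lambda^2/2}\big].
\end{aligned}
$$

By the Cauchy–Schwarz inequality,

$$
P_r(G)^2\le P_r(G+h)\,E\,e^{2\lambda\xi-\lambda^2}=P_r(G+h)\,e^{\lambda^2}. \qquad\square
$$

## 3. Proof of Theorem 2.1

Choose $M\ge1$ with $P_r(\|f\|_\infty>M)\le1/4$. Fix $\psi\in C^\infty(\mathbb R)$ with compact support in $(0,1)$ and $\psi(1/2)=-3M$, and set $K=\|\psi^{(r+1)}\|_{L^2}^2$. These choices depend only on $r$, $\mathbf a$ and $\mathbf b$.

Consider an algorithm with average error at most $\epsilon$ and average cost $c=\int_F n(f)\,P_r(\mathrm df)\ge1$. We may assume that $c$ is finite. Put $m=\lceil 8c\rceil\le9c$.

We first find an interval that the algorithm usually misses. For $0\le i<m$, let $I_i=(i/m,(i+1)/m)$. Let $B_i$ be the Borel set of those $f$ for which at least one of the points $t_1,\dots,t_{n(f)},A(f)$ lies in $I_i$. Each $f$ belongs to at most $n(f)+1$ of these sets, so

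$$
\sum_{i=0}^{m-1}P_r(B_i)\le c+1\le\frac m4 .
$$

Fix an index $i$ with $P_r(B_i)\le1/4$. Then

$$
G=\{f\in F\setminus B_i:\ \|f\|_\infty\le M\}
$$

satisfies $P_r(G)\ge1/2$.

Next we add the dip $h(t)=\psi(mt-i)$. It vanishes with all its derivatives outside $I_i$, it equals $-3M$ at the midpoint of $I_i$, and

$$
\|h^{(r+1)}\|_{L^2}^2=Km^{2r+1}. \tag{3.1}
$$

Let $f\in G$. On $f$ the algorithm makes no evaluation in $I_i$, so on $f+h$ it sees the same values and makes the same decisions, step by step. It therefore returns the same point $A(f)\notin I_i$. At that point $f+h$ is at least $-M$, while at the midpoint of $I_i$ it is at most $-2M$. Hence

$$
\Delta(f+h)\ge M\ge1\qquad\text{for all } f\in G. \tag{3.2}
$$

Combining (3.2), Lemma 2.2 and (3.1), we obtain

$$
\epsilon\ \ge\ \int_F\Delta(f)\,P_r(\mathrm df)\ \ge\ P_r(G+h)\ \ge\ \tfrac14\exp\big(-Km^{2r+1}\big).
$$

Since $m\le9c$ and $c\ge1$, taking logarithms gives

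$$
\log(1/\epsilon)\le\big(\log4+9^{2r+1}K\big)\,c^{2r+1}.
$$

The theorem follows, with $C(r,\mathbf a,\mathbf b)=(\log4+9^{2r+1}K)^{-1/(2r+1)}$. $\square$
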